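# Near-Oracle Estimation of Nonparametric Multiple Regression with Validation Data under Independent Totally Positive Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression on $d$ bounded covariates that are seen only through surrogates, when the error law is unknown and validation data are available. We assume that the regression function and the design are smooth, that the covariates are mismeasured independently, and that each error law is totally positive. This order property holds for normal, Laplace, logistic, binomial and Poisson errors, and it survives rounding, censoring and increasing distortion. We assume no additive form, no smoothness of the error law, no link condition and no degree of ill-posedness. When the validation and primary samples have comparable size $N$, one estimator comes within a power of $\log N$ of the minimax risk of an oracle who knows the error law. This holds for every such law and every $L_p$ loss, with constants that do not depend on the law. Polynomially smaller validation samples add only a sum of $d$ univariate risks. Under a regularity condition this sum is necessary, again up to logarithms. Total positivity of any fixed finite order is not enough for the oracle comparison.

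## Keywords

Measurement Errors, Validation Data, Nonparametric Regression, Total Positivity, Minimax Risk, Ill-Posed Inverse Problem

## 1. Introduction

Consider the regression of a scalar response $Y$ on a vector $X=(X_1,\dots,X_d)$,

$$Y=g(X)+\xi,\qquad E(\xi\mid X,W)=0, \tag{1}$$

where $W$ is a surrogate for $X$. A primary sample contains $N$ independent copies of $(Y,W)$. An independent validation study records covariates with their surrogates, but no responses. The appeal of this design is that the error law can be learned instead of postulated. We ask whether it can be learned well enough to estimate $g$ as accurately as if it were known, and how many validation observations this takes.

Most methods for validation data use a parametric regression function (see [2]). Du, Zou and Wang [3] treat a nonparametric function of a scalar covariate. Yin and Liu [1] allow several covariates and solve a series approximation to the equation

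$$E(Y\mid W)=E\{g(X)\mid W\}. \tag{2}$$

They bound the error in terms of a sieve measure of ill-posedness. Their proof takes the chosen basis to be the singular basis of the unknown operator, their sample sizes are proportional, and they give no lower bound.

Optimality results for related problems restrict the operator quantitatively. The errors are additive with known law in [4], and additive with estimated law in [5]. In [6], a noisy operator has a prescribed degree of ill-posedness. Equation (2) also defines instrumental regression, where the rates in [7]-[10] rest on source, link or stability conditions that tie the operator to the smoothness class. For two samples, [11] attains the minimax rate under a link condition with a large enough first-stage sample. Proportional samples suffice in [12], under a two-sided link and maximal smoothing. The recent paper [13] allows general link functions and asks for lower bounds in both sample sizes. With exactly observed covariates, the bounds in [14] leave a gap. Closest in spirit to our approach is [15], which exploits stochastic monotonicity of the first stage when $g$ is monotone.

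In this article we replace these quantitative conditions by an order condition, total positivity [16], and compare with an oracle one law at a time. Suppose that the coordinates are mismeasured independently, that each error law is totally positive, and that $g$ and the design are smooth. Let $\mathcal R(N)$ be the minimax risk when the error law is known. Let $\mathcal R_j$ be the same quantity for a regression on $X_j$ alone. Given $n_j$ validation pairs for coordinate $j$, with $n_j$ at least a power of $N$, our estimator has risk at most

$$(\log N)^{O(1)}\Big\{\mathcal R(N)+\sum_{j:\,n_j<N/\log N}\mathcal R_j(n_j)\Big\}.$$

Thus the primary sample faces a $d$-dimensional inverse problem, while each validation sample faces a one-dimensional one. We know of no earlier comparison of this kind for an unknown error law. Our conditions neither imply those of [7]-[14] nor follow from them.

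The estimator picks the smoothest model that passes a family of multiscale tests, an idea taken from [17]-[19]. The analysis builds localized averaging kernels in the sense of Backus and Gilbert [20]. It shows that, under total positivity, such a kernel exists and is nearly nonnegative on every interval where $O(\log N)$ bump functions can be told apart. The matrix arguments use Neville elimination and the maximal volume principle [21] [22]. An earlier localization result for totally positive matrices is [23].

Section 2 defines the estimator. Section 3 states the risk bounds and the two converse results. Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the **Appendix**.

## 2. Methodology

Let $X\in\chi=[0,1]^d$ and $W\in\mathbb R^d$. For each $j$ we observe $n_j$ independent validation pairs from an unknown law $Q_j$ on $[0,1]\times\mathbb R$, with marginals $\mu_j$ and $\nu_j$. Write $Q,\mu,\nu$ for the products over $j$. In the primary population, $(X,W)$ has law

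$$\rho(x)\,Q(\mathrm dx,\mathrm dw), \tag{3}$$

where $\rho$ is an unknown density with respect to $\mu$. So the covariates may be dependent. Given $X$, the surrogates are independent, and $W_j$ depends on $X_j$ as it does in the validation study. The $d$ validation samples may come from separate studies or be the coordinates of one joint sample.

The law $Q_j$ is *totally positive* if

$$\det\big[Q_j(A_i\times I_l)\big]_{i,l=1}^{q}\ge0 \tag{4}$$

for every $q$ and all ordered disjoint intervals $A_1<\dots<A_q$ and $I_1<\dots<I_q$. Intervals may be unbounded or single points. If (4) is required only for sizes up to $q$, the law is totally positive *of order* $q$. Order two is the monotone likelihood ratio property.

Classical examples [16] are additive normal, Laplace, logistic or exponential errors, in classical or Berkson form. So are one-parameter exponential families whose natural parameter increases with $x$. Property (4) is preserved by nondecreasing maps of either variable and by reweighting either variable. It therefore allows rounding, censoring, trimming and any covariate distribution.

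Put $T_j\varphi(w)=E_{Q_j}\{\varphi(X_j)\mid W_j=w\}$ and $T=T_1\otimes\dots\otimes T_d$. For every box $\Gamma\subset\mathbb R^d$, that is, every product of intervals, (1) and (3) give

$$P(W\in\Gamma)=\int\rho(x)1_\Gamma(w)\,\mathrm dQ,\qquad E\{Y1_\Gamma(W)\}=\int g(x)\rho(x)1_\Gamma(w)\,\mathrm dQ .$$

Fix a bound $L\ge2$. For an integer $s\ge1$, let $\mathcal H_s$ be the set of continuous functions on $\chi$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $L$. These sets decrease as $s$ grows.

A *candidate of order $s$* is a triple $(Q',\rho',g')$. Here $Q'$ is a product of $d$ totally positive laws, $\rho',g'\in\mathcal H_s$, $\rho'\ge1/L$ and $\int\rho'\,\mathrm dQ'=1$.

Let $\mathbb P$ and $\mathbb Q_j$ be the empirical laws of the primary and validation samples, and set

$$\ell=\log N,\qquad \varepsilon_0=\ell^2N^{-1/2},\qquad \varepsilon_j=\ell^2n_j^{-1/2}.$$

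A candidate is *accepted* if, for all $j$, all intervals $A,I$ and all boxes $\Gamma$,

$$\big|Q_j'(A\times I)-\mathbb Q_j(A\times I)\big|\le\varepsilon_j\big\{\mathbb Q_j([0,1]\times I)^{1/2}+\varepsilon_j\big\}, \tag{5}$$

$$\Big|\int (g')^{i}\rho'1_\Gamma\,\mathrm dQ'-\mathbb P\{Y^{i}1_\Gamma(W)\}\Big|\le\varepsilon_0\big\{\mathbb P(W\in\Gamma)^{1/2}+\varepsilon_0\big\},\qquad i=0,1. \tag{6}$$

Let $\hat s$ be the largest order, at most $N$, that has an accepted candidate. The estimator $\hat g$ is the regression function of any accepted candidate of order $\hat s$. If there is none, put $\hat g=0$. The only input besides the data is $L$.

It suffices to check intervals with rational endpoints, so the acceptance condition is Borel. The Jankov–von Neumann theorem then gives a universally measurable choice of $\hat g$.

**Remark 1.** *Covariates $Z$ measured without error need no validation, provided that $W$ is independent of $Z$ given $X$. Treat each one as a coordinate with $W_j=X_j$. Take for $Q_j$ the law of $(U,U)$ with $U$ uniform, and simulate $n_j=N$ pairs from it.*

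**Remark 2.** *The search over $Q'$ is not convex. It can be avoided when all $n_j=N$ and $s$ is given. In (6), replace $Q'$ by $\mathbb Q_1\otimes\dots\otimes\mathbb Q_d$ and $\varepsilon_0$ by $\ell\varepsilon_0$. Solve separately for $\rho'\in\mathcal H_s$ with $\rho'\ge1/L$, and for $u'=g'\rho'$ with derivatives up to order $s$ bounded by $2^sL^2$. Both are convex feasibility problems. The ratio $u'/\rho'$, or zero if there is no solution, satisfies (8) below with one more factor $\ell$.*

## 3. Theoretical Properties

We first localize the sieve measure of ill-posedness used in [1] and [8]. Fix a smooth unimodal function $b\ge0$ with maximum $1$ and support inside $(0,1)$. Put

$$k=\lceil12\ell\rceil+1,\qquad m=2k-1.$$

Split a closed interval $J\subset[0,1]$ into $3m$ equal parts, and place on each a rescaled copy of $b$ of height $1$. Let $\mathcal V_1(J),\mathcal V_2(J),\mathcal V_3(J)$ be the spans of the first, middle and last $m$ of these bumps. Define

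$$\tau_j(J)=\min_{e=1,2,3}\ \sup_{0\ne\varphi\in\mathcal V_e(J)}\frac{\|\varphi\|_\infty}{\|T_j\varphi\|_{L_2(\nu_j)}}\in[1,\infty].$$

The division into three groups matters only in Theorem 2.

Fix $p\in[1,\infty]$, and let $\|\cdot\|_p$ be the Lebesgue norm. Write $h_B$ for the side of a closed cube $B=J_1\times\dots\times J_d\subset\chi$. Define

$$r_0=\sup\Big\|\sum_B\min\Big\{h_B^s,\ \frac{\prod_j\tau_j(J_j)}{\sqrt N}\Big\}1_B\Big\|_p,\qquad r_j=\sup\Big\|\sum_J\min\Big\{|J|^s,\ \frac{\tau_j(J)}{\sqrt{n_j}}\Big\}1_J\Big\|_p. \tag{7}$$

The suprema run over finite families of disjoint cubes and of disjoint intervals, respectively. We use the following conditions.

**A1.** Each $Q_j$ is totally positive.

**A2.** The primary law of $(X,W)$ is (3), with $g,\rho\in\mathcal H_s$ and $\rho\ge1/L$.

**A3.** Model (1) holds and $E\exp(|Y|/L)\le3$.

**A4.** $N^\theta\le n_j\le N$ for all $j$, where $\theta>0$ is fixed.

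If $d=1$ and the two populations coincide, then $\rho\equiv1$ and the law of $X$ is unrestricted. Let $\mathcal S=\{j:n_j<N/\ell\}$ be the set of coordinates with scarce validation data.

The *oracle risk* is

$$\mathcal R(M)=\inf_{\tilde g}\ \sup\ E\|\tilde g-g\|_p .$$

The infimum runs over possibly randomized estimators that use $M$ primary observations and know $Q,\rho,s,L$. The supremum runs over $g\in\mathcal H_s$ and response laws satisfying A3. Let $\mathcal R_j(M)$ be the oracle risk of the univariate problem with law $Q_j$ and $\rho\equiv1$.

**Theorem 1.** *There are constants $C,N_0$, depending only on $d,s,L,\theta,p$, such that the following hold under* A1-A4 *for $N\ge N_0$.*

*(i) We have*

$$E\|\hat g-g\|_p\le C\ell^{4d+4}\Big(r_0+\sum_{j\in\mathcal S}r_j\Big). \tag{8}$$

*Moreover $r_0\le C\ell^{s+d}\mathcal R(N)$ and $r_j\le C\ell^{s+1}\mathcal R_j(n_j)$. Consequently,*

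$$E\|\hat g-g\|_p\le C\ell^{s+5d+4}\Big\{\mathcal R(N)+\sum_{j\in\mathcal S}\mathcal R_j(n_j)\Big\}. \tag{9}$$

*(ii) With $\gamma=\theta/(2d+3)$, we also have $E\|\hat g-g\|_p\le C\,\mathcal R(\lceil N^\gamma\rceil)$.*

The constants do not depend on $Q$. The error law may change with $N$, have no density, be ill-posed to different degrees in different places, or fail to identify $g$.

An oracle can simulate validation data, so part (i) also shows that $r_0$ equals $\mathcal R(N)$ up to logarithms. In (7), the measures $\tau_j$ multiply in the primary term but enter the validation terms one at a time. Part (i) is uninformative when $\mathcal R(N)$ itself decays only logarithmically. Part (ii) serves that case.

**Corollary 1.** *Suppose the assumptions of Theorem 1 hold.*

*(i) (Comparable samples.) If $n_j\ge N/\log N$ for all $j$, then $E\|\hat g-g\|_p\le C\ell^{s+5d+4}\mathcal R(N)$.*

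*(ii) (Mildly ill-posed case.) Suppose $\tau_j(J)\le C_0(m/|J|)^{a_j+1/2}$ for all $j$ and $J$, where $a_j\ge0$. Then, up to a constant and a power of $\ell$, the risk is at most*

$$N^{-s/(2s+d+2\sum_ja_j)}+\sum_{j\in\mathcal S}n_j^{-s/(2s+1+2a_j)}.$$

*(iii) (Severely ill-posed case.) If $\mathcal R(M)\le C_0\mathcal R(M^2)$ for all $M\ge2$, then $E\|\hat g-g\|_p=O\{\mathcal R(N)\}$, however small $\theta$ is.*

Next we show that the validation terms cannot be removed. Let $d_H$ denote Hellinger distance. For each $j\in\mathcal S$ we make the following assumptions.

**B1.** The law $\nu_j$ is carried by a compact interval $U_j$, on which its density lies in $[1/K,K]$.

**B2.** For all $w,w'\in U_j$, the conditional law $Q_j(\cdot\mid w)$ has mean $w$, and $d_H\{Q_j(\cdot\mid w),Q_j(\cdot\mid w')\}\le K|w-w'|$.

When $E(X_j\mid W_j=w)$ is strictly increasing, the condition on the mean only fixes the scale of $W_j$.

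Let $\phi$ be an increasing bijection of $U_j$ with slopes in $[1/2,2]$, and put

$$Q_j^\phi(\mathrm dx,\mathrm dw)=Q_j(\mathrm dx\mid\phi(w))\,\nu_j(\mathrm dw).$$

Let $\mathcal C(Q)$ be the class obtained by modifying the coordinates $j\in\mathcal S$ in this way. In this class the error law is known except for its calibration.

**Theorem 2.** *Assume* A1, A4, B1 *and* B2, *and let the validation samples be mutually independent. Consider the maximal risk over all error laws in $\mathcal C(Q)$ and all designs and responses satisfying* A2-A3. *For $N\ge N_0$, every estimator has maximal risk at least*

$$c\,\ell^{-(s+d)}\Big(r_0+\sum_{j\in\mathcal S}r_j\Big),$$

*while $\hat g$ has maximal risk at most $C\ell^{4d+4}(r_0+\sum_{j\in\mathcal S}r_j)$. Here $c>0$, $C$ and $N_0$ depend only on $d,s,L,\theta,p,K$.*

Finally, A1 cannot be weakened to monotone likelihood ratio, or to any other finite order.

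**Theorem 3.** *Fix $q\ge2$ and $s,L,p$. Let $d=1$, $\rho\equiv1$ and $n_1=N$. There are $c,C>0$ such that, for each large $N$, some finite family of laws, all totally positive of order $q$, has the following properties.*

*(i) Each law in the family has oracle risk $\mathcal R(N)\le CN^{-1/(36q)}$.*

*(ii) Every estimator has risk at least $c$ for some law in the family, some $g\in\mathcal H_s$ and a binary response.*

## 4. Examples

We evaluate the bounds analytically for two kinds of error law.

**Example 1.** For $a\in\{2,4\}$, let $F$ be the density of a sum of $a/2$ independent standard Laplace variables. Let $Q_j$ have density proportional to $F(w-x)$ on $[0,1]^2$. Then A1 holds, and $\|T_j\varphi\|_{L_2(\nu_j)}\asymp\|F*\varphi\|_{L_2[0,1]}$.

Put $h=|J|/(3m)$. If $\varphi\in\mathcal V_e(J)$ has $\|\varphi\|_\infty=1$, then some bump $b_l$ has coefficient $\pm1$. Since $(1-\partial^2)^{a/2}(F*\varphi)=\varphi$,

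$$ch\le\Big|\int\varphi b_l\Big|=\Big|\int(F*\varphi)(1-\partial^2)^{a/2}b_l\Big|\le Ch^{1/2-a}\|F*\varphi\|_{L_2[0,1]}.$$

Conversely, the $a$th difference of consecutive bumps is the $a$th derivative of a function with $L_2$ norm $O(h^{a+1/2})$, and $F^{(a)}$ is a finite measure. Hence $\tau_j(J)\asymp(m/|J|)^{a+1/2}$. An exactly measured covariate satisfies the same relation with $a=0$.

Take $s=2$ and three covariates with this error law.

- For $a=2$, the oracle rate is $N^{-2/19}$, and $n_j\asymp N^{9/19}$ validation pairs attain it.
- For $a=4$, the oracle rate is $N^{-2/31}$, and $n_j\asymp N^{13/31}$ pairs attain it.

Both statements hold up to logarithms.

When $a=4$, we have $\partial_x\partial_w\log F(w-x)=(1+|w-x|)^{-2}\in[1/4,1]$. The derivative of $E(X_j\mid W_j=w)$ is the conditional covariance of $X_j$ with the bounded score $\partial_w\log F(w-X_j)$. It therefore lies between two positive constants, and B1-B2 hold once $W_j$ is replaced by $E(X_j\mid W_j)$. By Theorem 2, the exponent $13/31$ cannot be lowered over $\mathcal C(Q)$.

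**Example 2.** The univariate simulations in [1] use a trimmed bivariate normal law. Its density on $[0,1]^2$ has the form $\alpha(x)\beta(w)e^{\zeta xw}$, with $\alpha,\beta$ smooth and positive and $\zeta>0$, so A1 holds. For $p=2$ and $\rho\equiv1$, both $\mathcal R(N)$ and the maximal risk of $\hat g$ have exact order $(\log\ell/\ell)^s$.

For the lower bound, take $2q$ equal disjoint bumps of height $cq^{-s}$ that tile $[0,1]$. Consider their combinations $f$ with coefficients in $[-1,1]$ such that $f\alpha$ is orthogonal to polynomials of degree below $q$. An extreme point has at least $q$ coefficients equal to $\pm1$. It satisfies $\|f\|_2\ge cq^{-s}$ and $\|Tf\|_{L_2(\nu)}\le C^q/q!$. Apply Lemma 7 below, with $q$ a large multiple of $\ell/\log\ell$.

For the upper bound, let $\delta$ be as in (18) below, and let $q$ be the largest integer with $q!\le N^{\gamma/2}$. The Taylor polynomial of degree $q-1$ of $w\mapsto\int\delta\alpha e^{\zeta xw}\mathrm dx$ has $L_2$ norm at most $C^q/q!$. Its coefficients obey a bound of the same form. So the moments of $\delta\alpha$ up to order $q/2$ are at most $(C/q)^{q/2}$.

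By Jackson's theorem, $\delta\alpha$ is uniformly within $Cq^{-s}$ of a polynomial of degree at most $q/2$, whose coefficients are at most $C^q$. Thus $\|\delta\alpha\|_2^2\le Cq^{-s}\|\delta\alpha\|_2+(C/q)^{q/2}$, which gives $\|\delta\|_2\le Cq^{-s}$. Inequality (17) finishes the argument.

## 5. Discussion

For independent totally positive errors and smooth designs, a validation study as large as the primary study is worth exact knowledge of the error law, up to logarithms. In multiple regression a much smaller study can suffice, because each covariate can be validated separately.

The results have limits. Total positivity excludes uniform and Cauchy errors. Condition (3) excludes correlated errors and errors that depend on other covariates. The powers of $\log N$ are not optimized, and we give no efficient algorithm for scarce validation data. The validation terms are proved necessary only under B1-B2. Finally, the response noise may depend on $X$. An oracle who also knew the noise to be independent of $X$ would face a different problem.

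## Appendix

Throughout, $N$ is large, and $c,C>0$ depend only on the parameters listed in the theorem being proved. Vector norms are written $|\cdot|_1$ and $|\cdot|_\infty$. For a signed measure $\lambda$, $\|\lambda\|$ is its total variation norm and $\lambda^\pm$ are its positive and negative parts. A matrix is called TN if all its minors are nonnegative. We use three published facts.

**(F1)** Every TN matrix is a limit of matrices whose minors are all positive ([24], Chapter 2).

**(F2)** If $G$ is TN, then $Gz$ has no more sign changes than $z$, zeros being deleted ([24], Chapter 3).

**(F3)** Let $P_n$ be the empirical law of $n$ independent draws from a law $P$ on $\mathbb R^q$. Except with probability at most $8(2n+1)^{2q}e^{-nt^2/4}$, every box satisfies $|P_n(\Gamma)^{1/2}-P(\Gamma)^{1/2}|\le t$. This is the relative Vapnik–Chervonenkis inequality applied to boxes ([25], Theorem 5.1).

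### Proof of Theorem 1

**Lemma 1.** *Let $G=(G_1\mid G_2)$ be TN, with $k$ rows and entries in $[0,1]$. There is a row vector $a$ with $|a|_1=1$ such that*

$$\min\{|aG_1|_\infty,\ |aG_2|_\infty\}\le2^{-(k-1)/2}.$$

*Proof.* Insert $k-1$ zero columns $z_1,\dots,z_{k-1}$ between the blocks. By (F1), rescaling and compactness, we may assume that all minors of the enlarged matrix are positive.

For $i\le j$, let $f_{ij}(x)$ be the determinant with rows $i,\dots,j$ and columns $z_1,\dots,z_{j-i},x$, in that order. As a function of the column $x$, it is a combination of rows $i,\dots,j$. The coefficient of row $l$ has sign $(-1)^{j-l}$. Rescale $f_{ij}$ so that the absolute values of its coefficients sum to one. It is positive on $G_2$ and has sign $(-1)^{j-i}$ on $G_1$.

Let $i<j$. Both $f_{i+1,j}$ and $f_{i,j-1}$ vanish at $z_1,\dots,z_{j-i-1}$ and are positive at $z_{j-i}$. So for some $t_{ij}\in(0,1)$ the combination

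$$(1-t_{ij})f_{i+1,j}-t_{ij}f_{i,j-1}$$

also vanishes at $z_{j-i}$. Both terms contribute the sign $(-1)^{j-l}$ to row $l$, so its absolute coefficients sum to one. Up to scale, only one combination of rows $i,\dots,j$ vanishes at $z_1,\dots,z_{j-i}$. Hence this combination equals $f_{ij}$.

Comparing signs gives

$$|f_{ij}|\le t_{ij}|f_{i,j-1}|\ \text{ on }G_1,\qquad |f_{ij}|\le(1-t_{ij})|f_{i+1,j}|\ \text{ on }G_2 .$$

Since $|f_{ii}|\le1$, iteration yields

$$\prod_{i=1}^k\max_{G_1}|f_{ik}|\ \prod_{j=1}^k\max_{G_2}|f_{1j}|\le\prod_{i<j}t_{ij}(1-t_{ij})\le2^{-k(k-1)}.$$

One of the $2k$ factors on the left is at most $2^{-(k-1)/2}$. □

**Lemma 2.** *Let $G=(G_-\mid G_0\mid G_+)$ be TN, with $m=2k-1$ rows and entries in $[0,1]$. The outer blocks may be empty. Put $\eta=2m^22^{-(k-1)/2}$. Suppose $|aG_0|_\infty>\eta$ whenever $|a|_1=1$. Then some $a$ with $|a|_1=1$ satisfies $aG_0\ge0$ and $|aG_\pm|_\infty\le\eta$.*

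*Proof.* The hypothesis is open and the conclusion is closed. By (F1) we may therefore assume that all minors are positive.

Choose a square submatrix $D$ of $G_-$, of order $r\ge0$, that maximizes $\eta^{-r}\det D$. The empty determinant is $1$. Let $S$ be its rows and $C_-$ its columns.

By maximality and Cramer's rule, the entries of $D^{-1}$ are at most $1/\eta$ in absolute value. So every $a$ supported on $S$ with $|a|_1=1$ satisfies $|aG_-|_\infty\ge\eta/m^2$. If $r\ge k$, this and the hypothesis contradict Lemma 1, applied to $(G_-\mid G_0)$ on $k$ rows of $S$. Thus $r\le k-1$.

For any row $i$ and any column $x$ of $G_-$, the residual

$$G_{ix}-G[i,C_-]\,D^{-1}G[S,x]$$

is either zero or, up to sign, a minor of order $r+1$ divided by $\det D$. By maximality it is at most $\eta$ in absolute value. Hence, if $aG$ vanishes on $C_-$, then $|aG_-|_\infty\le\eta|a|_1$. In the same way, choose a set $C_+$ of at most $k-1$ columns of $G_+$.

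Take the first $|C_-|+|C_+|+1\le m$ rows, and form the determinant with columns $C_-,x,C_+$. As a function of $x$ it is a combination $aG$ of the rows. It vanishes on $C_-\cup C_+$ and is positive on $G_0$. Normalize $a$. □

**Lemma 3.** *Let $Q_j$ be totally positive. Let $f$ be a step function or a continuous function on $[0,1]$. Suppose its domain splits into $r$ intervals, on none of which $f$ takes both signs. Put $\lambda(I)=\int f(x)1_I(w)\,\mathrm dQ_j$. Then*

$$\|\lambda^+\|\le r\sup_I\lambda(I),$$

*where the supremum is over intervals, including the empty one. The same holds for step functions of $w$, with the two variables exchanged.*

*Proof.* Let $A_1,\dots,A_r$ be the given intervals, and let $(I_i)$ be a finite partition of $\mathbb R$ into intervals. The matrix $\big[\int|f|1_{A_l}1_{I_i}\,\mathrm dQ_j\big]$ is TN, by (4), multilinearity and uniform approximation. By (F2), the sequence $\lambda(I_i)$ has at most $r-1$ sign changes. Merging runs of equal sign gives $\sum_i\lambda(I_i)_+\le r\sup_I\lambda(I)$. Take the supremum over partitions. □

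The next lemma constructs the averaging kernel.

**Lemma 4.** *Let $Q_j$ be totally positive and let $\tau=\tau_j(J)\le N$. Put $V=\ell^4\tau$. There are disjoint intervals $I_1,\dots,I_m$ and a function $\psi=\sum_i\psi_i1_{I_i}$ such that*

$$\sum_i|\psi_i|\,\nu_j(I_i)^{1/2}\le V,\qquad\sum_i|\psi_i|\le V^2. \tag{10}$$

*Moreover, the signed measure $\lambda(A)=\int1_A(x)\psi(w)\,\mathrm dQ_j$ restricts to a probability measure on $J$ and has total variation at most $1/N$ outside $J$.*

*Proof.* Drop the index $j$. Let $b_1,\dots,b_m$ be the bumps of the group that attains the minimum in the definition of $\tau$.

*Step 1: one interval detects each perturbation.* Let $\varphi=\sum_lz_lb_l$ with $|z|_\infty=1$, and put

$$v=T\varphi,\qquad\sigma=\sup_{I:\,\nu(I)>0}\nu(I)^{-1/2}\Big|\int_Iv\,\mathrm d\nu\Big|\in(0,1].$$

For $t>0$, Lemma 3 applies to $\pm\varphi-t$ with $r=4m$. It gives

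$$\int(\pm v-t)_+\,\mathrm d\nu\le4m\sup_I\{\sigma\nu(I)^{1/2}-t\nu(I)\}\le4m\min(\sigma,\sigma^2/t).$$

Since $|v|\le1$,

$$\tau^{-2}\le\int v^2\,\mathrm d\nu=2\int_0^1\!\!\int(|v|-t)_+\,\mathrm d\nu\,\mathrm dt\le16m\sigma^2\log(e/\sigma).$$

As $\sigma\log(e/\sigma)\le1$, we get $\sigma\ge1/(16mN^2)$. Hence $\log(e/\sigma)\le C\ell$, and so $\sigma\ge c/(\ell\tau)$.

*Step 2: $m$ disjoint intervals detect them all.* We use the following observation [22]. Suppose a bounded set of vectors $y\in\mathbb R^m$ satisfies $\sup_y|y\cdot z|\ge\beta|z|_\infty$ for all $z$, where $\beta>0$. Choose $m$ of them whose absolute determinant is at least half the supremum. By Cramer's rule, every $y$ is a combination of these with coefficients at most $2$ in absolute value. So the chosen vectors satisfy the same inequality with $\beta/(2m)$.

Apply this to the vectors $y_I=\nu(I)^{-1/2}\big(\int b_l1_I\,\mathrm dQ\big)_{l\le m}$. The $m$ chosen intervals cut $\mathbb R$ into at most $2m+1$ disjoint intervals. By the Cauchy–Schwarz inequality, passing to the pieces of positive mass loses a factor of at most $(2m+1)^{1/2}$. Now apply the observation again, to the pieces.

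We obtain intervals $I_1<\dots<I_m$ such that the square matrix $M$ with rows $y_{I_i}$ satisfies

$$|Mz|_\infty\ge c\,\ell^{-7/2}\tau^{-1}|z|_\infty\ge|z|_\infty/V.$$

By duality, $|aM|_1\ge|a|_1/V$ for every row vector $a$.

*Step 3: localization.* Put $\lambda_i(A)=Q(A\times I_i)/\nu(I_i)^{1/2}$ and $\lambda_a=\sum_ia_i\lambda_i$. For $|a|_1=1$ we have $\|\lambda_a\|\le1$ and

$$|\lambda_a|(J)\ge\sum_l\Big|\int b_l\,\mathrm d\lambda_a\Big|=|aM|_1\ge1/V. \tag{11}$$

Taking coordinate vectors gives $\nu(I_i)^{1/2}\ge1/V$. Therefore $\lambda_i\le V\mu$.

Partition $[0,1]$ into finitely many intervals $A$, each inside $J$ or disjoint from it, and discard those with $\mu(A)=0$. The matrix

$$G_{iA}=\frac{\lambda_i(A)}{V\mu(A)}$$

is TN with entries in $[0,1]$. Let $G_0$ consist of the cells inside $J$.

For a fine partition, (11) and the uniform continuity of the bumps give $\sum_{A\subset J}|\lambda_a(A)|\ge1/(2V)$ whenever $|a|_1=1$. Thus $|aG_0|_\infty\ge1/(2V^2)$. Our choice of $k$ gives $\eta\le N^{-4}$, while $V\le\ell^4N$. So Lemma 2 applies. It yields $a$ with $|a|_1=1$ and

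$$\lambda_a(A)\ge0\ \text{ for cells inside }J,\qquad|\lambda_a(A)|\le\eta V\mu(A)\ \text{ for the other cells}.$$

Take nested partitions with mesh tending to zero, and a limit point of the vectors $a$. For this limit the inequalities hold on all cells of all the partitions. They therefore hold on all Borel sets inside and outside $J$, respectively. By (11), $\lambda_a(J)\ge1/V$.

Set $\psi_i=a_i/\{\nu(I_i)^{1/2}\lambda_a(J)\}$. Then (10) holds, and the total variation outside $J$ is at most $\eta V^2\le1/N$. □

For a candidate of order $s$, let $(u,u')$ denote either $(\rho,\rho')$ or $(g\rho,g'\rho')$, and put $\delta=u'-u$. The derivatives of $u,u',\delta$ up to order $s$ are bounded by $C$.

**Lemma 5.** *There is an event $\Omega$ of probability at least $1-1/N$ on which the true triple is accepted. On $\Omega$, every accepted candidate satisfies, for all $j,A,I,\Gamma$,*

$$|Q_j'(A\times I)-Q_j(A\times I)|\le C\varepsilon_j\{\nu_j(I)^{1/2}+\varepsilon_j\}, \tag{12}$$

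$$\Big|\int u'1_\Gamma\,\mathrm dQ'-\int u1_\Gamma\,\mathrm dQ\Big|\le C\varepsilon_0\{\nu(\Gamma)^{1/2}+\varepsilon_0\}. \tag{13}$$

*Proof.* Apply (F3) to each of the $d+1$ samples, with $t=C(\ell/n)^{1/2}$ for a sample of size $n$. Require also that all observed responses satisfy $|Y|\le3L\ell$. By A3 and a union bound, this defines an event $\Omega$ of the stated probability.

On $\Omega$, every box satisfies $|P_n-P|\le t(2P_n^{1/2}+t)$. This gives (5), and (6) with $i=0$, for the true triple. For $i=1$, integrate the same bound over the boxes $\{\pm Y>y,\ W\in\Gamma\}$ for $0<y<3L\ell$. The resulting error is at most

$$6L\ell\,t\{2\mathbb P(W\in\Gamma)^{1/2}+t\}+3LN^{-3},$$

which is within the tolerance in (6).

On $\Omega$ we also have $\mathbb Q_j([0,1]\times I)^{1/2}\le\nu_j(I)^{1/2}+\varepsilon_j$ and $\mathbb P(W\in\Gamma)^{1/2}\le\{L\nu(\Gamma)\}^{1/2}+\varepsilon_0$. The triangle inequality now gives (12) and (13). □

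We also need an elementary inequality. Let $\alpha_j,\alpha_j'$ be finite signed measures on $[0,1]$. Let $f$ be a function on $\chi$ whose supremum and Lipschitz constant are at most $C$. Exchanging one factor at a time, and integrating by parts in that coordinate, gives

$$\Big|\int f\,\mathrm d\big(\otimes_j\alpha_j'-\otimes_j\alpha_j\big)\Big|\le C\sum_j\sup_A|\alpha_j'(A)-\alpha_j(A)|\prod_{l\ne j}\max(\|\alpha_l\|,\|\alpha_l'\|), \tag{14}$$

where $A$ runs over intervals.

**Lemma 6.** *On $\Omega$, every accepted candidate of order $s$ and every cube $B=J_1\times\dots\times J_d$ satisfy*

$$\min_B|\delta|\le C\ell^{4d+4}\Big\{\frac{\prod_j\tau_j(J_j)}{\sqrt N}+\sum_{j\in\mathcal S}\frac{\tau_j(J_j)}{\sqrt{n_j}}\Big\}. \tag{15}$$

*Proof.* Put $V_j=\ell^4\tau_j(J_j)$ and

$$\Delta=\varepsilon_0\prod_jV_j+m\sum_j\varepsilon_jV_j.$$

All $\tau_j$ are at least $1$, and $n_j\ge N/\ell$ outside $\mathcal S$. So $\Delta$ is at most the right side of (15), and it suffices to show $\min_B|\delta|\le C\Delta$. This is trivial if $\Delta>1$, so assume $\Delta\le1$. Then $\tau_j(J_j)\le N$ for each $j$.

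Take $\psi^{(j)}$ and $\lambda_j$ from Lemma 4, and let $\pi_j$ be the restriction of $\lambda_j$ to $J_j$. Define $\lambda_j'(A)=\int1_A\psi^{(j)}\,\mathrm dQ_j'$. By (10) and (12), every interval $A$ satisfies

$$|\lambda_j'(A)-\pi_j(A)|\le C\varepsilon_j(V_j+\varepsilon_jV_j^2)+1/N\le C\varepsilon_jV_j. \tag{16}$$

In particular, $-\lambda_j'(A)\le C\varepsilon_jV_j$. The law $Q_j'$ is totally positive, so Lemma 3 applies to $-\psi^{(j)}$ with $r=2m+1$. It shows that the negative part of $\lambda_j'$ has mass at most $Cm\varepsilon_jV_j\le C$. Together with (16), this gives $\|\lambda_j'\|\le C$. This bound is what keeps the validation errors of different coordinates from multiplying.

Let $\pi=\otimes_j\pi_j$, a probability measure on $B$. By (14), (16) and Lemma 4,

$$\Big|\int u'\,\mathrm d(\otimes_j\lambda_j'-\pi)\Big|+\Big|\int u\,\mathrm d(\otimes_j\lambda_j-\pi)\Big|\le C\Delta .$$

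Next, expand $\prod_j\psi^{(j)}(w_j)$ as a combination of indicators of boxes. By (10) and (13),

$$\Big|\int u'\,\mathrm d(\otimes_j\lambda_j')-\int u\,\mathrm d(\otimes_j\lambda_j)\Big|\le C\varepsilon_0\Big(\prod_jV_j+\varepsilon_0\prod_jV_j^2\Big)\le C\Delta .$$

Hence $|\int\delta\,\mathrm d\pi|\le C\Delta$. Since $\delta$ is continuous and $B$ is compact and connected, $\delta$ takes the value $\int\delta\,\mathrm d\pi$ somewhere in $B$. □

The last lemma is a form of Assouad's lemma [26].

**Lemma 7.** *Let $f_1,\dots,f_r$ be continuous functions with disjoint supports. For $\omega\in\{\pm1\}^r$, put $g_\omega=g_*+\sum_i\omega_if_i$. Suppose the laws of the data under any two $\omega$ that differ in one coordinate are within total variation distance $1/2$. Then every estimator satisfies*

$$\max_\omega E_\omega\|\tilde g-g_\omega\|_p\ge\tfrac14\Big\|\sum_if_i\Big\|_p .$$

*Suppose in particular that $(Q,\rho)$ is fixed, $|g_\omega|\le1/2$, and there are $M$ primary observations with $Y\in\{\pm1\}$. Then the hypothesis holds if $M\|T(\rho f_i)\|_{L_2(\nu)}^2\le c$ for all $i$.*

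*Proof.* Estimate $\omega_i$ by the sign that fits $\tilde g$ better in $L_p$ on the support of $f_i$. The loss is at least the norm of the sum of $|f_i|$ over the wrongly estimated signs. Under the uniform prior, each sign is wrong with probability at least $1/4$. Jensen's inequality gives the first claim.

For the second, the chi-squared divergence of one observation under neighbouring hypotheses is at most

$$C\,E\big[E\{f_i(X)\mid W\}^2\big]=C\int\frac{\{T(\rho f_i)\}^2}{T\rho}\,\mathrm d\nu\le CL\|T(\rho f_i)\|_{L_2(\nu)}^2 .$$

This bounds the Kullback–Leibler divergence, and Pinsker's inequality applies. □

**Proof of Theorem 1.** On $\Omega$ we have $\hat s\ge s$, so $\hat g=g'$ for an accepted candidate of order $s$. The identity $(g'-g)\rho=(g'\rho'-g\rho)-g'(\rho'-\rho)$ gives

$$\|\hat g-g\|_p\le L\|g'\rho'-g\rho\|_p+L^2\|\rho'-\rho\|_p. \tag{17}$$

It therefore suffices to bound $\|\delta\|_p$ on $\Omega$. The complement of $\Omega$ contributes at most $2L/N$ to the risk. This is negligible, since $r_0\ge N^{-1/2}$, and since $\mathcal R(M)\ge cM^{-1/2}$ by Lemma 7 with a constant perturbation.

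*The bound (8).* For each $x$ with $\delta(x)\ne0$, take a cube $D(x)\subset\chi$ that contains $x$ and has side $h(x)=c_1|\delta(x)|^{1/s}$. If $c_1$ is small, then on $D(x)$ the function $\delta$ is within $|\delta(x)|/4$ of its Taylor polynomial of degree $s-1$ at $x$.

By equivalence of norms on polynomials, the gradient of this polynomial on $D(x)$ is at most $C/h(x)$ times its maximal modulus there. So its modulus is at least $|\delta(x)|/2$ on a subcube $B(x)$ of side $c_2h(x)$. Therefore

$$\min_{B(x)}|\delta|\ge|\delta(x)|/4\ge h_{B(x)}^s .$$

By the Vitali covering lemma, there are disjoint cubes $D(x_i)$ such that every $D(x)$ meets some $D(x_i)$ with $h(x)\le2h(x_i)$. Then $x\in5D(x_i)$ and $|\delta(x)|\le2^s|\delta(x_i)|$. Hence a finite family $\mathcal B$ of the disjoint cubes $B(x_i)$ satisfies

$$\|\delta\|_p\le C\Big\|\sum_{B\in\mathcal B}h_B^s1_B\Big\|_p .$$

For $p=\infty$, a single cube suffices.

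Each $B\in\mathcal B$ has $h_B^s$ bounded by the right side of (15). Assign $B$ to class $0$ if the first term in the braces is the largest. Otherwise assign it to a class $j\in\mathcal S$ with the largest term. By (7), class $0$ contributes at most $C\ell^{4d+4}r_0$.

In class $j$, select disjoint intervals greedily among the $j$th sides of the cubes, longest first. Every cube of the class has its $j$th side inside $3J$ for some selected $J$ with $|J|\ge h_B$. The cubes attached to $J$ are disjoint, so their total volume is at most $3|J|$. Thus class $j$ contributes at most

$$3\Big\|\sum_J|J|^s1_J\Big\|_p\le C\ell^{4d+4}r_j.$$

This proves (8).

*The oracle lower bounds.* Take any finite family of disjoint cubes. For each cube $B$ and each $j$, choose $\varphi_j$ in one of the spaces $\mathcal V_e(J_j)$ with $\|\varphi_j\|_\infty=1$ and $\|T_j\varphi_j\|_{L_2(\nu_j)}\le1/\tau_j(J_j)$. Put

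$$f_B(x)=\frac{\beta_B}{\rho(x)}\prod_j\varphi_j(x_j),\qquad\beta_B=c\,m^{-s}\min\Big\{h_B^s,\ \frac{\prod_j\tau_j(J_j)}{\sqrt N}\Big\}.$$

For small $c$, every signed sum of the $f_B$ lies in $\mathcal H_s$ and is bounded by $1/2$. Also,

$$N\|T(\rho f_B)\|_{L_2(\nu)}^2\le c^2,\qquad\|f_B\|_p\ge c'\beta_B(h_B/m)^{d/p}.$$

Binary responses satisfy A3, so Lemma 7 gives $\mathcal R(N)\ge c\,m^{-s-d}r_0$. The same argument in one dimension, with $n_j$ observations, gives $\mathcal R_j(n_j)\ge c\,m^{-s-1}r_j$. This proves (i).

*Part (ii).* Let $\varepsilon=\ell^2N^{-\theta/2}$, which bounds all the $\varepsilon_j$. For $\Gamma=I_1\times\dots\times I_d$, apply (14) to $u'$ with $\alpha_j=Q_j(\cdot\times I_j)$ and $\alpha_j'=Q_j'(\cdot\times I_j)$. With (12) and (13), this gives

$$\Big|\int_\Gamma T\delta\,\mathrm d\nu\Big|\le C\varepsilon\quad\text{for every box }\Gamma.$$

By (4) with $q=2$, the variable $X_j$ is stochastically increasing in $W_j$. So for an interval $A$, the function $T_j1_A$ is a difference of two monotone functions with values in $[0,1]$. Each of these is an average of indicators of intervals. It follows that $|\int T\delta\cdot T1_B\,\mathrm d\nu|\le C\varepsilon$ for every box $B\subset\chi$.

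Approximate $\delta$ uniformly within $C/q$ by a bounded step function on $q^d$ boxes. Then $\|T\delta\|_{L_2(\nu)}^2\le C/q+Cq^d\varepsilon$. With $q=\lceil\varepsilon^{-1/(d+1)}\rceil$ we obtain

$$\|T\delta\|_{L_2(\nu)}^2\le C\varepsilon^{1/(d+1)}\le1/\lceil N^\gamma\rceil. \tag{18}$$

For any fixed $\delta$ satisfying (18) and the derivative bounds, apply Lemma 7 to the single perturbation $c\delta/\rho$. It gives $\|\delta\|_p\le C\mathcal R(\lceil N^\gamma\rceil)$. □

**Proof of Corollary 1.** In (i), the set $\mathcal S$ is empty. For (ii), bound each minimum in (7) by its maximum over the side length. For (iii), iterate the hypothesis a bounded number of times in Theorem 1(ii), and use that $\mathcal R$ is nonincreasing. □

**Proof of Remark 2.** Let $\mathbb Q=\otimes_j\mathbb Q_j$. On $\Omega$, inequality (14) gives, uniformly over $f$ with bounded supremum and Lipschitz constant,

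$$\Big|\int f1_\Gamma\,\mathrm d(\mathbb Q-Q)\Big|\le C\varepsilon_0\prod_j\{\nu_j(I_j)^{1/2}+\varepsilon_0\}\le C\varepsilon_0\{\nu(\Gamma)^{1/2}+\varepsilon_0\}.$$

Since $\nu(\Gamma)\le LP(W\in\Gamma)$, the functions $\rho$ and $g\rho$ are feasible. Every feasible solution satisfies (12) and (13) with $Q'=Q$ and with $\ell\varepsilon_0$ in place of $\varepsilon_0$. The ratio $u'/\rho'$ is bounded by $C$. The proof of (8) now applies with one more factor $\ell$. □

### Proof of Theorem 2

By B2, the conditional laws are continuous in $w$. Shrinking the intervals $I_l$ in (4) to points shows that $\det[Q_j(A_i\mid w_l)]\ge0$ for ordered $w_l$. Hence every $Q_j^\phi$ is totally positive.

The operator of $Q_j^\phi$ sends $f$ to $(T_jf)\circ\phi$. By B1, the squared $L_2(\nu_j)$ norms of these two functions are within a factor $2K^2$ of each other. So $r_0$ and the $r_j$ change by at most constant factors over $\mathcal C(Q)$, and the upper bound follows from (8).

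The lower bound $c\ell^{-(s+d)}r_0$ was proved above. It remains to prove the lower bound $c\ell^{-(s+1)}r_j$ for each $j\in\mathcal S$. Take $\rho\equiv1$, keep the other coordinates fixed, and let $g$ depend on $x=x_j$ only.

Fix disjoint intervals $J_1,\dots,J_r$. Each of the three spaces $\mathcal V_e(J_i)$ contains a function of supremum norm $1$ whose image under $T_j$ has norm at most $1/\tau_j(J_i)$. Some combination $\varphi_i$ of these three functions has $\|\varphi_i\|_\infty=1$ and has $T_j\varphi_i=0$ at both endpoints of $U_j$. Their supports are disjoint, so $\|T_j\varphi_i\|_{L_2(\nu_j)}\le3/\tau_j(J_i)$. Put

$$f_i=c\,m^{-s}\min\Big\{|J_i|^s,\ \frac{\tau_j(J_i)}{\sqrt{n_j}}\Big\}\varphi_i,\qquad g_\omega(x)=\frac x4+\sum_i\omega_if_i(x).$$

For small $c$, we have $g_\omega\in\mathcal H_s$ and $|g_\omega|\le1/2$, and $\sum_i\omega_if_i$ has Lipschitz constant at most $1/8$.

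The operator $T_j$ preserves monotonicity and maps $x$ to $w$. Applying this to $x/8\pm\sum_i\omega_if_i$ shows that

$$\Phi_\omega(w)=4T_jg_\omega(w)=w+4\sum_i\omega_iT_jf_i(w)$$

has slopes in $[1/2,3/2]$. It also fixes the endpoints of $U_j$. So $\phi_\omega=\Phi_\omega^{-1}$ is an admissible change of calibration.

Under hypothesis $\omega$, use the error law $Q_j^{\phi_\omega}$ and a response $Y\in\{\pm1\}$ with mean $g_\omega(X_j)$. Then $W$ has law $\nu$, and $E(Y\mid W)=W_j/4$. The law of the primary sample therefore does not depend on $\omega$.

If $\omega$ and $\omega'$ differ only in coordinate $i$, then

$$|\phi_\omega(w)-\phi_{\omega'}(w)|\le2\,|\Phi_{\omega'}(\phi_\omega(w))-w|=16\,|T_jf_i(\phi_\omega(w))| .$$

By B1 and B2,

$$d_H^2\big(Q_j^{\phi_\omega},Q_j^{\phi_{\omega'}}\big)\le C\|T_jf_i\|_{L_2(\nu_j)}^2\le Cc^2/n_j .$$

For small $c$, the laws of all the data under $\omega$ and $\omega'$ are thus within total variation distance $1/2$. Lemma 7 gives the lower bound $c\,m^{-s-1}r_j$. □

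### Proof of Theorem 3

*The family.* Put $H=\lfloor N^{1/(36q)}\rfloor$ and $\beta=H^4N^{-1/2}$. Let $f_0$ be the density on $[0,1]^2$ proportional to $(1+xw)^{q-1}$.

Place rescaled copies $b_1,\dots,b_H$ of $b$ on $H$ equal cells of the $x$-axis. Fix a nonzero smooth function $e$, supported in $(0,1)$ and orthogonal to polynomials of degree below $q$. Place rescaled copies $e_{li}$, for $l\le H$ and $i\le H^{16}$, on $H^{17}$ equal cells of the $w$-axis. Heights are unchanged. For signs $\omega_{li}$, define

$$f_\omega(x,w)=f_0(x,w)+\beta\sum_{l,i}\omega_{li}\,b_l(x)e_{li}(w).$$

The derivatives of the perturbation, up to order $q-1$ in each variable, are $O(\beta H^{18(q-1)})=o(1)$. In particular, $f_\omega$ is a positive density.

Consider a minor of order $r\le q$ of the kernel $f_\omega$ at ordered points, divided by the two Vandermonde determinants. This ratio is the determinant of an $r\times r$ matrix of mixed divided differences. For $f_0$, the entries are bounded, and the Cauchy–Binet formula bounds the ratio below by a positive constant. The perturbation changes the entries by $o(1)$, uniformly in the points. So all these minors are positive, and integration gives (4) for sizes up to $q$.

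*Part (i).* An oracle knows $\psi_l=\sum_i\omega_{li}e_{li}$. By orthogonality and the disjointness of supports,

$$E\{Y\psi_l(W)\}=\beta\,\|\psi_l\|_2^2\int gb_l .$$

This is a weighted average of $g$ over cell $l$, multiplied by a known number of order $\beta H^{-2}$. The sample mean therefore estimates that average with mean absolute error at most $CH^2/(\beta\sqrt N)=CH^{-2}$. Summing over the $H$ cells and adding the bias $C/H$ gives $\mathcal R(N)\le C/H$.

*Part (ii).* Let $g_0\in\mathcal H_s$ be a fixed nonzero multiple of the Legendre polynomial of degree $q$ on $[0,1]$, with $|g_0|\le1/2$. Let $Y\in\{\pm1\}$ have mean $g_0(X)$ or $-g_0(X)$. Since $\int g_0(x)f_0(x,w)\,\mathrm dx=0$, both signs give the same law $P_0$ of the data under $f_0$.

Fix a sign, and let $\Lambda_\omega$ be the likelihood ratio of the data under $f_\omega$ with respect to $P_0$. The $e_{li}$ have disjoint supports, so

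$$E_0\Lambda_\omega\Lambda_{\omega'}=\Big(1+\sum_{l,i}\omega_{li}\omega_{li}'a_{li}\Big)^N\Big(1+\sum_{l,i}\omega_{li}\omega_{li}'a_{li}'\Big)^N,\qquad0\le a_{li},a_{li}'\le C\beta^2H^{-17}.$$

Average over independent uniform $\omega$ and $\omega'$, using $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$. The result is at most

$$\exp\big(CN^2\beta^4H^{-17}\big)=\exp(C/H)\to1.$$

For each sign, the mixture over $\omega$ is therefore within $o(1)$ of $P_0$ in total variation. So the two mixtures are within $o(1)$ of each other, and every estimator has maximal risk at least $\{1-o(1)\}\|g_0\|_p$. □
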